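# Wandering Assemblies: Learning and Sampling Densities on a Torus in a Model of the Brain

Claude

*Autonomous unpublished manuscript*

## Abstract

The brain stays active when nothing is presented to it, and a prominent hypothesis holds that this activity consists of samples from a learned model of the world. In NEMO, a model built from random synapses, $k$-winners-take-all inhibition and Hebbian plasticity, Dabagia, Mitropolsky, Papadimitriou and Vempala proved that noise can choose between two given assemblies with roughly their training frequencies. We prove that a single area, with no assemblies given in advance, learns and samples a continuous distribution. The stimuli lie on a torus of fixed dimension, drive the area through evenly spaced receptive fields, and may have any density that is bounded above and away from zero. The plasticity rule is unchanged, with its rate matched to the noise. After training, the activity forms one localized assembly that wanders over the torus. During a polynomially long run, its positions at polynomially spaced times are nearly independent samples from the stimulus density, with a total variation error per sample that vanishes as $k\to\infty$. A weak input encoding a bounded log-likelihood turns them into samples from the Bayesian posterior. For noise with an exponential upper tail, the numbers of neurons and presentations are polynomial in $k$. For purely Gaussian noise, our proof needs them to be exponential in a power of $k$.

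## 1 Introduction

Much of what an animal must predict is continuous: the orientation of an edge, the direction of a sound, its own position. The neural sampling hypothesis [2, 3] makes three claims about how the brain handles such quantities. Experience stores their distribution in the synapses. Spontaneous activity draws samples from that distribution. When evidence arrives, the same circuit draws samples from the posterior. Can all three follow from Hebbian plasticity in a randomly wired network?

Dabagia, Mitropolsky, Papadimitriou and Vempala [1] took a first step in the NEMO model [4]. They showed that noise can select one of two assemblies. They also found a plasticity rule under which the selection probabilities match the training frequencies to within $1/25+o(1)$, and used this coin flip to simulate Markov chains of out-degree two. In their construction each outcome has its own assembly, whose internal synapses are strengthened before learning begins. The network thus learns the probabilities of a finite list of outcomes that it has been given.

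Here we prove all three claims for one NEMO area whose recurrent synapses begin as an Erdős–Rényi graph with unit weights (Theorem 1 and Corollary 2). Stimuli come from an arbitrary density $f$, bounded above and away from zero, on a torus of fixed dimension. Receptive fields are evenly spaced, and each stimulus makes $k$ of the neurons tuned to it fire. There are no labels, error signals or weight decreases. After training, the area is left to run, with no schedule of inhibition and with plasticity still on. For polynomially many rounds its firing neurons stay tuned to nearly the same point, and that point moves so as to sample from $f$. As in [1], the rate of the plasticity rule must be matched to the noise. The size of the area and the length of training are polynomial in $k$ for noise with an exponential tail, and exponential in a power of $k$ for Gaussian noise.

The mechanism depends on the shape of the rule in [1]. After $j\ge1$ coincidences, a synapse has weight close to
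$$1+\alpha+\frac{\log j}{\lambda}.$$
The initial jump $\alpha$ records which neurons have overlapping receptive fields. It holds the activity together without favoring any location. The much smaller logarithmic term records $\log f$. Summed over the synapses between successive sets of firing neurons, it makes the weight of a location proportional to $f$. One rule therefore writes both the geometry of the stimulus space and the distribution on it into the recurrent synapses.

The main difficulty is to bound the time needed for a fresh sample. The process has exponentially many states, and we do not know that it mixes rapidly. We show that its *location* mixes in polynomial time regardless. The argument combines entropy dissipation with an approximate symmetry under translations, and it does not require the shape of the activity to reach equilibrium.

## 2 Background

### 2.1 The Spontaneously Active Brain

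People learn priors over continuous variables and combine them with uncertain evidence [5]. In visual cortex, spontaneous activity passes through states that resemble responses to oriented stimuli [6]. During development, its distribution approaches that of the activity evoked by natural scenes [3]. The spaces we consider also occur in the brain: the population activity of head direction cells lies on a ring [7], and that of a grid cell module lies on a two-dimensional torus [8].

### 2.2 Related Work

Besides [1], the closest rigorous work is that of Reid and Vempala [9]. They prove that the $k$-cap process on a geometric random graph concentrates in a small ball, while the firing neurons keep changing. Our assemblies are of this kind. Their geometry is built into the graph, and no distribution is learned. We borrow their device of showing that no neuron fires twice, so that each round uses unexamined synapses.

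**Bumps and priors.** Localized bumps of activity go back to Amari [10], and their diffusion under noise has been analyzed by the methods of statistical physics [11]. The idea that plasticity pulls a bump toward frequent stimuli is also established [12, 13, 14]. Recurrent circuits with suitably chosen weights have been proposed as samplers for Gaussian models [15]. These studies use mean-field calculations, reduced models and simulation. We know of no earlier proof that a randomly connected Hebbian network samples a general continuous stimulus density with vanishing error.

**Ingredients.** Boltzmann machines and their spiking versions [16, 17] sample from a distribution specified by their weights, and are normally trained by contrasting data with the network's own samples. Logarithms of coactivation frequencies appear as weights in [18]. The reversibility of synchronous dynamics with symmetric interactions is classical [19], as is the link between extreme values and the softmax [20]. Our mixing argument starts from the principle of Liu, Mohanty, Raghavendra, Rajaraman and Wu [21] that a reversible chain quickly becomes *locally* stationary, even when it mixes slowly.

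## 3 A Model of the Brain

We use one area of NEMO with the plasticity rule of [1]. We add an encoding of continuous stimuli and a second noise model.

**Connectivity.** The area has $n$ neurons. Each ordered pair of distinct neurons is joined by a synapse independently with probability $p$. Every synapse starts with weight $1$.

**The dynamical system.** The input to a neuron in round $t+1$ is the total weight of its synapses from the neurons that fired in round $t$, plus noise, plus any external input. The $k$ neurons with the largest inputs fire. We call this set the *cap* $S_{t+1}$ and list it in decreasing order of input.

**Plasticity rule.** If $j$ fires in one round and $i$ in the next, a synapse of weight $w$ from $j$ to $i$ gains
$$\pi(w)=\min\{\alpha,\ e^{\lambda(1+\beta-w)}\},\qquad\text{where } \alpha=\beta+\frac{\log\lambda}{\lambda}.$$
Absent synapses remain absent. We treat $\alpha$ and $\lambda$ as the free parameters.

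**Noise.** Put $\tau=\sqrt{kp}$. In each round, each neuron receives an independent copy of $\tau Z$. We consider two laws for $Z$.

- **(G)** $Z\sim\mathcal N(0,2\log n)$. This is the Gaussian noise of [1], with $\sigma^2=2\log n$.
- **(E)** $Z$ has a fixed density with $\psi(z)=c_\psi e^{-z}(1+O(e^{-z}))$ as $z\to\infty$, for some $c_\psi>0$.

**Stimuli.** Stimuli are points of $\mathbb T=(\mathbb R/\mathbb Z)^d$, and all distances are in the sup norm. Set
$$L=k^{2d+3},\qquad \rho=L/k,\qquad U=(\mathbb Z/L\mathbb Z)^d .$$
The neurons are divided into *columns* $u\in U$ of $M$ neurons each, so $n=ML^d$. The *cell* of $u$ is $(u+[0,1)^d)/L$. Neurons in column $u$ have the *receptive field* $F_u=(u+[0,\rho)^d)/L$, a cube of side $1/k$. A stimulus *evokes* a uniformly random set of $k$ neurons among those whose fields contain it. The random graph takes no account of the columns.

**Training and sampling.** Training presents $T$ independent stimuli from a density $f$. Each evoked set is made to fire for two rounds, after which the area is silent for one round. Thus each presentation potentiates every synapse inside the evoked set once.

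A *run* starts with a set $S_0$ evoked by some stimulus, listed in random order, and then follows the dynamical system. A *cue* $\ell:\mathbb T\to(0,\infty)$ gives each neuron in column $u$ the constant external input $\tau c_u/(2k)$, where $c_u$ is the average of $\log\ell$ over the cell of $u$. Spontaneous activity is the case $\ell\equiv1$. The *location* $\xi_t$ is a uniform point in the cell of the first neuron of $S_t$.

## 4 Theoretical Results

**Outline.** Theorem 1 shows that the trained area holds one localized assembly, and it identifies the law of the assembly's location. Corollary 2 specializes this to priors and posteriors, and Corollary 3 to finitely many outcomes.

We assume no smoothness. The error depends on
$$\omega_k(f)=\sup_{|z|\le1/k}\int_{\mathbb T}|f(\xi+z)-f(\xi)|\,d\xi ,$$
which tends to zero as $k\to\infty$ for every integrable $f$. Let $\mathcal G$ denote the random graph together with the training history.

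**Theorem 1 (Sampling by a Wandering Assembly).** *Fix $d\ge1$, $p,\alpha\in(0,1]$, $\gamma>0$ and a noise model. There are positive integers $C_0,C_1,C_2$ such that the following holds for all large $k$. Set $t_0=k^{C_0}$ and $K=k^{C_1}$, and take*
$$\lambda=\frac{k\tau}{\gamma},\qquad M=\begin{cases}K^2&\text{under (E)},\\ \lceil e^{K^2}\rceil&\text{under (G)},\end{cases}\qquad n^2K^6\le T\le n^2e^k .$$
*Let $2\le B\le k$, and let the density $f$ and the measurable cue $\ell$ take values in $[1/B,B]$. Let $g$ be the density proportional to $f^\gamma\ell$, and put*
$$\varepsilon=B^{C_2}\Big(\frac{\log k}{\sqrt k}+\omega_k(f)+\omega_k(\ell)\Big).$$
*Train on $f$ and run with cue $\ell$ from any fixed stimulus, with plasticity on or off during the run. With probability at least $1-2/k$ over $\mathcal G$, both statements below hold conditionally on $\mathcal G$.*

1. *With probability at least $1-2/k$, for every $t<kt_0$ the union of the receptive fields of $S_t\cup S_{t+1}$ has diameter at most $4/k$.*
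2. *For all times $t_0\le t_1<\dots<t_m\le kt_0$ that are at least $t_0$ apart, the law of $(\xi_{t_1},\dots,\xi_{t_m})$ is within total variation distance $m\varepsilon$ of $g^{\otimes m}$.*

The parameters of the area do not depend on $f$ or $\ell$. By the first statement, any firing neuron reveals the location to within $4/k$, so our choice of readout matters little. The exponent $\gamma$ describes the effect of the plasticity rate: values above $1$ sharpen the learned density, and values below $1$ flatten it.

**Corollary 2 (Prior and Posterior).** *In the setting of Theorem 1, take $\lambda=k\sqrt{kp}$. Then the target $g$ of spontaneous activity is $f$. If $\ell$ is proportional to the likelihood of an observation, the target is the posterior under the prior $f$. Conditionally independent observations are combined by adding their inputs, provided that the product of their cues takes values in $[1/B,B]$.*

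*If moreover $f$ and $\ell$ are $B$-Lipschitz and the noise satisfies (E), then $m$ samples with joint error $\delta$ can be obtained with numbers of neurons, presentations and rounds that are polynomial in $m$, $B$ and $1/\delta$.*

The theorem also covers any finite number of outcomes, with vanishing error. In contrast to [1], an outcome is represented by an arc of locations rather than by a fixed set of $k$ neurons.

**Corollary 3 (Many Outcomes).** *Consider a distribution on $s$ outcomes, each of probability at least $1/B$. In Theorem 1 take $d=\gamma=1$ and $\ell\equiv1$, and present outcome $i$ as a uniform point of the arc $[(i-1)/s,\,i/s)$. Then, on the event of Theorem 1, for $t_0\le t\le kt_0$ the index of the arc containing $\xi_t$ has the given distribution up to total variation error $B^{O(1)}\log k/\sqrt k$.*

**The noise assumption.** Model (E) includes Laplace, logistic and Gumbel noise. It also includes Gaussian noise to which an independent standard exponential is added with any fixed positive probability. The law of the noise enters only in Lemma 9, which needs the upper tail to be nearly exponential where the competition is decided. A Gaussian tail has this property only very far out, which is the reason for the large $M$ under (G).

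## 5 Proofs

We compare the columns of the firing neurons with a reversible Markov chain on $U^k$, the *ideal chain*. Lemmas 4–7 show that this chain stays localized and that its location mixes. Lemmas 8–10 couple it to the trained area.

The letter $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d,p,\alpha,\gamma$ and, under (E), on $\psi$. In particular they do not depend on $C_0$ or $C_1$. We take $C_0$ from Lemma 7, then choose $C_1$ so that
$$K\ge\max\{k^8t_0^2,\ kL^d\},$$
and finally take $k$ large. Write $\eta=\log k/\sqrt k$ and $\omega=\omega_k(f)+\omega_k(\ell)$. Let $f_u$ be the average of $f$ over the cell of $u$. Let $\bar g$ be the distribution on $U$ proportional to $e^{V}$, where $V(u)=\gamma\log f_u+c_u$.

**Ideal weights.** Call $u$ and $v$ *neighbors*, written $u\sim v$, if $F_u\cap F_v\neq\emptyset$. Equivalently, $|u-v|<\rho$. Put $\mu(u,v)=\int_{F_u\cap F_v}f$. The fields of neighbors share a cell, so for neighbors $1/(kL^d)\le\mu(u,v)\le1$.

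Each stimulus lies in the fields of $n'=n/k^d$ neurons. Define
$$N=\frac{Tk(k-1)}{n'(n'-1)},\qquad w_0=1+\alpha+\frac{\log N}{\lambda},\qquad w(u,v)=\begin{cases}w_0+\lambda^{-1}\log\mu(u,v)&u\sim v,\\ 1&u\not\sim v.\end{cases}$$
Since $K^6\le N\le k^{2d+2}e^k$ and $\lambda$ is of order $k^{3/2}$, all these weights lie in $[1,5/2]$.

The random graph will enter through the function $\varphi(w)=\log(1-p+pe^{w/\tau})$. On $[0,3]$ we have $p/\tau\le\varphi'\le e^{3/\tau}p/\tau$. Also $p/(\tau\lambda)=\gamma/k^2$. With $J=\varphi(w_0)-\varphi(1)$, the mean value theorem gives
$$\varphi(w(u,v))=\varphi(w_0)-J\,\mathbf 1_{\{u\not\sim v\}}+\frac{\kappa(u,v)}{k^2},\qquad \alpha\sqrt{p/k}\le J\le 3/\sqrt k. \tag{1}$$
Here $\kappa$ is symmetric, vanishes on non-neighbors, and equals $\gamma\log\mu(u,v)+O(\eta)$ on neighbors. In particular $|\kappa|=O(\log k)$.

**The ideal chain.** For $x\in U^k$ and $u\in U$, let
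$$\Delta_x(u)=\#\{j:x_j\not\sim u\},\qquad A(x)=\sum_u e^{-J\Delta_x(u)},\qquad r_x(u)=\frac{c_u}{2}+\frac1k\sum_j\kappa(u,x_j).$$
From $x$, the ideal chain draws $k$ columns independently from the distribution
$$q_x(u)\propto\exp\big(-J\Delta_x(u)+r_x(u)/k\big).$$
Its kernel is $Q(x,y)=\prod_iq_x(y_i)$. We write $x(t)$ for its state and $P_t$ for its law. In the *evoked start*, the coordinates of $x(0)$ are independent and uniform among the $\rho^d$ columns whose fields contain the starting stimulus.

Define a probability measure on pairs, with normalizing constant $\Lambda$, by
$$\Gamma(x,y)=\frac1\Lambda\exp\Big(-J\sum_{i,j}\mathbf 1_{\{y_i\not\sim x_j\}}+\frac1{k^2}\sum_{i,j}\kappa(y_i,x_j)+\frac1{2k}\sum_j(c_{x_j}+c_{y_j})\Big).$$
It is symmetric. If $\nu$ is its marginal, then $\Gamma(x,y)=\nu(x)Q(x,y)$, so $Q$ is reversible with respect to $\nu$. The last two terms in the exponent are $O(\log k)$. Writing $\asymp$ for equality up to a factor between $k^{-C}$ and $k^C$, we obtain
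$$\Gamma(x,y)\asymp\Lambda^{-1}e^{-J\sum_i\Delta_x(y_i)},\qquad \nu(x)\asymp\Lambda^{-1}A(x)^k. \tag{2}$$
Since $|r_x|=O(\log k)$, we also have
$$\frac{e^{-Jk}}{2L^d}\le q_x(u)\le\frac{2e^{-J\Delta_x(u)}}{A(x)}. \tag{3}$$

Call $x$ *anchored* if $A(x)\ge L^d/(2k^{2d})$. For such $x$,
$$q_x(u)\le4k^{2d}L^{-d}e^{-J\Delta_x(u)}. \tag{4}$$
Call $x$ a *bump* if it is anchored and $|x_i-x_j|<2\rho$ for all $i,j$. For $a\in U$, let $x+a$ be the result of adding $a$ to every coordinate of $x$. Both $A(x)$ and the property of being a bump are invariant under these translations.

**Proof of Theorem 1.** By Lemma 10, with probability at least $1-2/k$ over $\mathcal G$, the columns of $S_0,\dots,S_{kt_0}$ are within total variation distance $1/k$ of the ideal chain with the evoked start. It therefore suffices to study that chain.

By Lemma 4 and a union bound, the following holds except with probability $1/k$: every state up to time $kt_0$ is a bump, and each coordinate of each later state has a neighbor in the preceding state. The columns of two successive states then have diameter less than $3\rho$. Their fields have diameter at most $4\rho/L=4/k$. This proves the first statement.

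For the second, condition on the chain up to the previous sampling time, or up to time $0$ for the first sample. By the Markov property and Lemma 7, the conditional law of $x_1(t_i)$ is within
$$\Pr\big(x(t_i)\text{ is not a bump}\mid\text{the past}\big)+B^C(\eta+\omega)$$
of $\bar g$. By Lemma 4, the first term has expectation $e^{-\Omega(\sqrt k)}$. Coupling the samples one at a time shows that their joint law is within $mB^C(\eta+\omega)$ of $\bar g^{\otimes m}$.

It remains to pass from cells to points. Replacing an integrable function $F$ by its cell averages changes it in $L^1$ by at most
$$L^d\int_{|z|<1/L}\int_{\mathbb T}|F(\xi+z)-F(\xi)|\,d\xi\,dz\le2^d\omega_k(F).$$
Apply this to $f$ and to $\log\ell$, noting that $\omega_k(\log\ell)\le B\omega_k(\ell)$. The map $(f,c)\mapsto f^\gamma e^c$ is $B^C$-Lipschitz on the relevant range, and $\int f^\gamma\ell\ge B^{-1-\gamma}$. So a uniform point in a cell drawn from $\bar g$ has law within $B^C\omega$ of $g$. Adding the errors and taking $C_2$ large completes the proof. ∎

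**Proof of Corollary 2.** Here $\gamma=1$, so $g\propto f\ell$, which is Bayes' rule. The external input is linear in $\log\ell$, so adding inputs multiplies likelihoods. In the Lipschitz case $\omega\le2B/k$, and thus $m\varepsilon\le\delta$ for some $k$ polynomial in $mB/\delta$. Under (E), the quantities $n$, $T=n^2K^6$ and $kt_0$ are polynomial in $k$. ∎

**Proof of Corollary 3.** We have $s\le B$, and the training density is a step function with values in $[1/B,B]$. Its jumps have total size at most $2s$, so $\omega_k(f)\le2B/k$. Apply Theorem 1 with $m=1$. ∎

We now prove the lemmas. The first shows that the activity does not spread.

**Lemma 4.** *Under the evoked start, $x(0)$ is a bump. For each $t\ge0$, with probability $1-e^{-\Omega(\sqrt k)}$, the state $x(t+1)$ is a bump and each of its coordinates has a neighbor in $x(t)$.*

*Proof.* The $\rho^d$ columns whose fields contain the starting stimulus are all neighbors of one another. Hence every $x$ in the support of $P_0$ is a bump with $A(x)\ge\rho^d$. It follows that $P_0(x)\le\rho^{-2dk}A(x)^k$ for all $x$. By (2), $P_0\le k^C\Lambda\rho^{-2dk}\nu$. Applying $Q$ preserves this inequality, because $\nu$ is stationary. Using (2) again,
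$$P_t(x)\le k^{2C}\rho^{-2dk}A(x)^k\qquad\text{for all }t.$$
There are $L^{dk}$ states, and those that are not anchored have $A(x)<\rho^{2d}/(2L^d)$. So $x(t)$ fails to be anchored with probability at most $k^{2C}2^{-k}$.

Suppose that $x(t)$ is anchored. By (4) and (1), the probability that some coordinate $u$ of $x(t+1)$ has $\Delta_{x(t)}(u)\ge k/2$ is at most $4k^{2d+1}e^{-Jk/2}=e^{-\Omega(\sqrt k)}$. Otherwise every new coordinate is a neighbor of more than half of the old ones. Any two new coordinates then share a neighbor, so they are less than $2\rho$ apart. ∎

The next lemma shows where the density is stored.

**Lemma 5.** *Let $y$ be a bump with $y_1=0$. The distribution on $a\in U$ proportional to $\nu(y+a)$ is within total variation distance $B^C(\eta+\omega)$ of $\bar g$.*

*Proof.* Draw $u$ with probability $e^{-J\Delta_y(u)}/A(y)$, and independently draw $j$ uniformly from $\{1,\dots,k\}$. Since $y$ is anchored,
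$$\Pr\big(\Delta_y(u)>(2d+1)J^{-1}\log k\big)\le 2/k .$$
Therefore $\Pr(u\not\sim y_j)=\mathbb E\,\Delta_y(u)/k=O(\eta)$.

Summing $\Gamma$ over its second argument gives
$$\log\nu(y+a)=\text{const}+\tfrac12\mathbb E\,c_{y_j+a}+k\log\mathbb E\exp\big(r_{y+a}(u+a)/k\big),$$
where the constant does not depend on $a$. As $|r|=O(\log k)$, the last term equals $\mathbb E\,r_{y+a}(u+a)+O(\log^2k/k)$.

When $u\sim y_j$, let $\tilde f_{u,j}(a)$ be the average of $f_{z+a}$ over the cells $z$ contained in $F_u\cap F_{y_j}$. Then
$$\mu(u+a,y_j+a)=\operatorname{vol}(F_u\cap F_{y_j})\,\tilde f_{u,j}(a),$$
and the volume does not depend on $a$. Thus $\nu(y+a)\propto e^{W(a)}$, where
$$W(a)=\mathbb E\Big[\tfrac12c_{y_j+a}+\tfrac12c_{u+a}+\gamma\mathbf 1_{\{u\sim y_j\}}\log\tilde f_{u,j}(a)\Big]+O(\eta).$$

We compare $W$ with $V$. The event $u\not\sim y_j$ contributes $O(\eta\log B)$ to $|W(a)-V(a)|$. On its complement, the offsets $y_j$, $u$ and $z$ all have norm less than $3\rho$. For any offset $z$ of this size, Jensen's inequality and the triangle inequality give
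$$\operatorname{avg}_a|f_{z+a}-f_a|\le3\omega_k(f),\qquad \operatorname{avg}_a|c_{z+a}-c_a|\le3B\omega_k(\ell).$$
The logarithm is $B$-Lipschitz on $[1/B,B]$, so $\operatorname{avg}_a|W(a)-V(a)|=O(B(\eta+\omega))$.

Finally, $|W|$ and $|V|$ are at most $(1+\gamma)\log B+1$. The total variation distance is therefore at most
$$\frac{\operatorname{avg}|e^W-e^V|}{\operatorname{avg}e^V}\le eB^{2+2\gamma}\operatorname{avg}|W-V|. \qquad∎$$

It remains to show that the chain spreads over the translates of a bump according to $\nu$. We first need a form of local stationarity [21] that holds at every late time. Put $h_t=P_t/\nu$ and
$$\mathcal E_t=\sum_{x,y}\Gamma(x,y)\,|h_t(x)-h_{t+1}(y)|.$$

**Lemma 6.** *For every initial distribution and every $t\ge1$, we have $\mathcal E_t^2\le3k^3/\sqrt t$.*

*Proof.* By (1) and (3), every entry of $Q$ is at least $e^{-k^2}$. The same bound then holds for $\nu$, and for $P_t$ when $t\ge1$. Hence $|\log h_t|\le k^2$. Let $D_t=\sum_xP_t(x)\log h_t(x)\in[0,k^2]$ be the relative entropy of $P_t$ with respect to $\nu$.

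Consider the probability measures $\Gamma(x,y)h_t(x)$ and $\Gamma(x,y)h_{t+1}(y)$. Their $\ell^1$ distance is $\mathcal E_t$. The first has marginals $P_t$ and $P_{t+1}$, so its relative entropy with respect to the second is $D_t-D_{t+1}$. The $x$-marginal of the second is $P_{t+2}$, by reversibility. Pinsker's inequality and projection onto $x$ give
$$\mathcal E_t^2\le2(D_t-D_{t+1}),\qquad \|P_t-P_{t+2}\|_1\le\mathcal E_t .$$
Summing the first inequality shows that $\mathcal E_{t'}\le k\sqrt{2/t}$ for some $1\le t'\le t$. Since $Q$ does not increase $\ell^1$ distances, the second inequality at time $t'$ yields $\|P_t-P_{t+2}\|_1\le k\sqrt{2/t}$.

The relative entropy of $P_{t+2}$ with respect to $P_t$ is nonnegative, so $D_{t+2}\ge\sum_xP_{t+2}(x)\log h_t(x)$. As $D_t$ is nonincreasing,
$$\mathcal E_t^2\le2(D_t-D_{t+2})\le2\sum_x\big(P_t(x)-P_{t+2}(x)\big)\log h_t(x)\le2k^3\sqrt{2/t}. \qquad∎$$

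**Lemma 7.** *There is an integer $C_0$ such that, for every initial distribution and every $t\ge k^{C_0}$, the law of $x_1(t)$ is within total variation distance*
$$\Pr\big(x(t)\text{ is not a bump}\big)+B^C(\eta+\omega)$$
*of $\bar g$.*

*Proof.* Write $h=h_t$. The idea is that a bump and its translate by one grid step have many common predecessors, which forces $h$ to take nearly the same value at both.

Let $y$ be a bump and let $\mathbf e$ be one of the $d$ unit vectors of $U$. Call $x$ *safe* if, for all $i$ and $j$, we have $x_i\sim y_j$ exactly when $x_i\sim y_j+\mathbf e$. The columns that violate this condition lie in $2k$ hyperplanes of $L^{d-1}$ columns each. By (4), their mass under $q_y$ is at most $8k^{2d+1}/L=8/k^2$. Consequently
$$\sum_{x\text{ safe}}\Gamma(x,y)\ge(1-8/k)\,\nu(y)\ge\nu(y)/2.$$
For safe $x$, (2) gives $\Gamma(x,y)\le k^C\Gamma(x,y+\mathbf e)$. By the triangle inequality,
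$$\nu(y)|h(y)-h(y+\mathbf e)|\le2\sum_x\Gamma(x,y)|h_{t-1}(x)-h(y)|+2k^C\sum_x\Gamma(x,y+\mathbf e)|h_{t-1}(x)-h(y+\mathbf e)|.$$
Summing over bumps and unit vectors, and enlarging $C$, we get
$$\sum_{\mathbf e}\sum_{y\text{ bump}}\nu(y)|h(y)-h(y+\mathbf e)|\le k^C\mathcal E_{t-1}. \tag{5}$$

The bumps are partitioned into orbits $\mathcal O=\{y+a:a\in U\}$, each of size $L^d$. Any translation is a sum of at most $L$ unit steps in each direction, so
$$\operatorname{avg}_{y,y'\in\mathcal O}|h(y)-h(y')|\le L\sum_{\mathbf e}\operatorname{avg}_{y\in\mathcal O}|h(y)-h(y+\mathbf e)|.$$
Because $A$ is constant on $\mathcal O$, (2) shows that $\nu$ varies on $\mathcal O$ by a factor of at most $k^C$. Also $P_t(\mathcal O)/\nu(\mathcal O)$ is the $\nu$-weighted average of $h$ over $\mathcal O$. Therefore
$$\begin{aligned}\sum_{y\in\mathcal O}\big|P_t(y)-P_t(\mathcal O)\,\nu(y\mid\mathcal O)\big|&\le\sum_{y,y'\in\mathcal O}\frac{\nu(y)\nu(y')}{\nu(\mathcal O)}|h(y)-h(y')|\\&\le k^CL\sum_{\mathbf e}\sum_{y\in\mathcal O}\nu(y)|h(y)-h(y+\mathbf e)|.\end{aligned}$$
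By (5) and Lemma 6, the sum of the left side over all orbits of bumps is at most $k^C(t-1)^{-1/4}$. This is at most $1/k$ when $t\ge k^{C_0}$ and $C_0$ is large enough.

So, up to an error of $1/k$ and the probability of not being a bump, $P_t$ is a mixture of the measures $\nu(\cdot\mid\mathcal O)$. Each orbit has a unique member $y$ with $y_1=0$, and the first coordinate of $y+a$ is $a$. Lemma 5 now applies to every component of the mixture. ∎

We turn to the trained area. For every pair $i\ne j$, let $w_{ij}$ be the weight that the synapse from $j$ to $i$ has after training, if it is present. These numbers are independent of the graph, because the caps in training are imposed by the stimuli. The logarithmic growth used in the next proof comes from [1, Lemma 3].

**Lemma 8.** *With probability at least $1-1/k$ over training, all distinct neurons $i,j$, in columns $u,v$ respectively, satisfy $|w_{ij}-w(u,v)|=O(1/(K\lambda))$.*

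*Proof.* Express a weight $w$ through $z=e^{\lambda(w-1-\alpha)}$, so that $\pi(w)=\min\{\alpha,1/(\lambda z)\}$. Let $z_l$ be the value of $z$ after $l$ potentiations. The first increment is $\alpha$, since $e^{\lambda\alpha}\ge\lambda\alpha$, and so $z_1=1$. As $\lambda\alpha\ge1$, from then on $z_{l+1}=z_le^{1/z_l}$. For $z\ge1$ we have $z+1\le ze^{1/z}\le z+1+1/z$. Induction gives $l\le z_l\le l+1+\log l$. The weight after $l\ge1$ potentiations is therefore
$$1+\alpha+\frac{\log l}{\lambda}+O\Big(\frac{1+\log l}{\lambda l}\Big).$$

If $u\not\sim v$, then $i$ and $j$ are never evoked together, and $w_{ij}=1$. If $u\sim v$, the number of times they are evoked together is binomial with mean $N\mu(u,v)\ge K^5$. By the Chernoff bound, its relative deviation exceeds $1/K$ with probability at most $2e^{-K^3/3}$. There are at most $n^2\le e^{4K^2}$ pairs, so a union bound finishes the proof. ∎

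**Lemma 9.** *Let the inputs before noise be $\tau I_1,\dots,\tau I_n$, with $|I_i|\le k$. Put $s_i=e^{I_i}/\sum_je^{I_j}$ and $s_*=\max_is_i$. Under either noise model, the ordered cap is within total variation distance $O(k^3(s_*+1/K))$ of $k$ independent draws from $s$.*

*Proof.* We may assume that $k^3(s_*+1/K)\le1$. Let $\psi$ be the density of $Z$, and put $R=\sum_je^{I_j}$. We first find a level $\theta$ and a probability density $\chi$ on $(\theta,\infty)$ such that
$$\varepsilon_0:=\sum_i\int_\theta^\infty\big|\psi(z-I_i)-2ks_i\chi(z)\big|\,dz=O\big(k^2(s_*+1/K)\big). \tag{6}$$

Under (E), define $\theta$ by $c_\psi Re^{-\theta}=2k$, and let $\chi(z)=e^{\theta-z}$. For $z>\theta$ we have $e^{I_i-z}\le2ks_*/c_\psi=O(k^{-2})$. The tail assumption gives $\psi(z-I_i)=2ks_i\chi(z)(1+O(ks_*))$, and (6) follows.

Under (G), put $b=\sqrt{2\log n}\ge K$. The Gaussian tail estimate gives $\Pr(Z>b^2\mp b)=n^{-1}e^{\pm b+O(\log b)}$. Since $ne^{-k}\le R\le ne^k$, some $\theta\in[b^2-b,b^2+b]$ satisfies $R\Pr(Z>\theta)=2k$. Let $\chi$ be the density of $Z$ conditioned on $Z>\theta$, so that $2ks_i\chi(z)=e^{I_i}\psi(z)$. For $|z-b^2|\le b$,
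$$\psi(z-I_i)=\psi(z)\exp\Big(\frac{zI_i}{b^2}-\frac{I_i^2}{2b^2}\Big)=e^{I_i}\psi(z)\big(1+O(k/K)\big).$$
This range contributes $O(k^2/K)$ to (6). The range $z>b^2+b$ contributes at most
$$n\Pr(Z>b^2+b/2)+R\Pr(Z>b^2+b)\le e^{-b/2}+e^{k-b}.$$
So (6) holds in this case too.

Now consider the set of points $(i,I_i+Z_i)$ of height greater than $\theta$. Neuron $i$ contributes a point with some probability $p_i\le2ks_*+\varepsilon_0$, and $\sum_ip_i\le2k+\varepsilon_0\le3k$. A Bernoulli variable and a Poisson variable of the same mean $p_i$ can be coupled to differ with probability at most $p_i^2$. Two Poisson processes can be coupled to differ with probability at most the $L^1$ distance between their intensities. Hence, except with probability
$$\sum_ip_i^2+\varepsilon_0=O\big(k^3(s_*+1/K)\big),$$
our set equals a Poisson process of intensity $2ks_i\chi(z)\,dz$. That process has at least $k$ points except with probability $e^{-k/4}\le1/K$. Given the heights of its points, their labels are independent draws from $s$. The labels of its $k$ highest points are the required draws. ∎

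**Lemma 10.** *With probability at least $1-2/k$ over $\mathcal G$, the conditional law of the columns of $S_0,\dots,S_{kt_0}$ is within total variation distance $1/k$ of that of the ideal chain with the evoked start. This holds with plasticity on or off during the run.*

*Proof.* Fix a training history that satisfies Lemma 8. All trained weights are then at most $3$.

*One round.* Let a fixed set $S$, with columns $x$, fire. Suppose its outgoing synapses have their trained weights and are present independently with probability $p$. Let $\tau I_i$ be the resulting input to neuron $i$ before noise, including the cue, and put $Y_i=e^{I_i}$. The $Y_i$ are independent, and $|I_i|\le k$. Define
$$\bar Y_u=\exp\Big(\frac{c_u}{2k}+\sum_j\varphi(w(u,x_j))\Big),\qquad \bar Y=\sum_u\bar Y_u .$$
By (1), $\bar Y_u/\bar Y=q_x(u)$.

For a neuron $i\notin S$ in column $u$, Lemma 8 gives $\mathbb EY_i=\bar Y_u(1+O(1/K))$. For $i\in S$, one nonnegative term of the exponent is missing, so $\mathbb EY_i\le2\bar Y_u$. For every $i$, independence of the synapses gives
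$$\frac{\mathbb EY_i^2}{(\mathbb EY_i)^2}\le\big(1+p(e^{3/\tau}-1)^2\big)^k\le(1+16/k)^k\le e^{16}.$$
Since $M\ge K^2$, we conclude that
$$\mathbb E\Big|\sum_{i\text{ in column }u}Y_i-M\bar Y_u\Big|=O\big(M/K+k+\sqrt M\big)\,\bar Y_u=O(M\bar Y_u/K). \tag{7}$$

Let $s_i\propto Y_i$, as in Lemma 9. By (7), the law of the column of a draw from $s$ has expected total variation distance $O(1/K)$ from $q_x$. Also by (7), $\Pr(\sum_iY_i<M\bar Y/2)=O(1/K)$. Combining this with
$$\mathbb E\max_iY_i\le\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}=O(\sqrt M\,\bar Y)$$
gives $\mathbb Es_*=O(1/K)$.

*The whole run.* Given the graph, couple the run with the ideal chain one round at a time. In round $0$, couple sampling without replacement to sampling with replacement. This fails with probability at most $k^2/M$. In each later round, use Lemma 9 to couple the cap to $k$ independent draws from $s$. Then couple the columns of these draws optimally to independent draws from $q_x$. Declare failure if one of these couplings fails or if a neuron fires for the second time in the run. After a failure, continue the two processes independently. Whatever the graph is, the second process is the ideal chain.

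Suppose there has been no failure through round $t$. The history depends on the graph only through synapses leaving $S_0,\dots,S_{t-1}$, and $S_t$ is disjoint from these sets. So the synapses leaving $S_t$ are still present independently with probability $p$. Their weights have not changed during the run, since their presynaptic neurons have not fired before. The one-round estimates therefore apply.

At most $k^2t_0$ neurons have fired so far, and the $k$ new draws hit one of them with probability at most $k^3t_0s_*$. Averaged over the graph, the probability of failure in the next round is thus $O(k^3t_0/K)$. Over $kt_0$ rounds the total is $O(k^4t_0^2/K)\le k^{-2}$. By Markov's inequality, the probability of failure given the graph is at most $1/k$, except on a set of graphs of probability $1/k$. Adding the exceptional probability from Lemma 8 completes the proof. ∎

## 6 Discussion

The rule that Dabagia et al. derived for a two-way coin flip suffices, in the setting above, for one randomly connected area to learn a continuous density, sample from it, and combine it with evidence. The proof gives a role to each part of the rule. The first potentiation keeps the assembly localized, and the later increments, which are smaller by a factor of at least order $k^{3/2}$, determine where it spends its time. The condition for probability matching is explicit: $\lambda=k\sqrt{kp}$.

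The result has several limits. The exponents are large and grow with $d$, and we have not tested the mechanism at biological sizes. The receptive fields are given, identical and evenly spaced, and the stimulus dictates the activity during training. The guarantee covers a run of polynomial length in which, with high probability, no neuron fires twice. It says nothing about the effect of plasticity over much longer runs.

The most immediate open problem is whether purely Gaussian noise also works with polynomially many neurons. In that regime Lemma 9 no longer supplies a sufficiently accurate reversible approximation, so a different argument seems to be needed. It would also be valuable to know whether several areas, each holding a wandering assembly, can learn a structured distribution in high dimension with polynomially many neurons in total.
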